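\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Short Proof of the Regret Bound of SAMBA\\ for Corrupted Multi-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Wang and Fang state that the policy gradient algorithm SAMBA has regret $O(K\log T/\Delta+C/\Delta)$ in a stochastic bandit with $K$ arms, minimum gap $\Delta$, horizon $T$ and corruption level $C$. We give a self-contained proof that consists of two telescoping sums. For every step size $\alpha$ allowed by their theorem, it bounds the regret by $(K/\alpha)\log(1+T/K)+M(C+1/\alpha)$, where $M$ is explicit and independent of $T$ and $C$. The logarithmic term improves on theirs by a factor of $1/\Delta$. The constant $M$ is quadratic in $K$, and some dependence on $K$ is unavoidable: for every step size, we exhibit an adversary that forces regret $\Omega(KC)$. Thus the theorem holds as a bound in $T$ and $C$, and it is false if its hidden constant is required to be independent of $K$.
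\end{abstract}

\noindent\textbf{Keywords:} Multi-armed Bandits; Corruption; Policy Gradient; Potential Functions

\section{Introduction}

A bandit algorithm repeatedly selects one of $K$ arms and sees only the reward of that arm. Its regret is the expected reward it loses by not always selecting the best one. When an adversary can tamper with the rewards, subject to an unknown total budget $C$, one wants the regret to remain logarithmic in the horizon $T$ and to grow only linearly in $C$.

Liu, Wang and Fang~\cite{LWF} propose to meet this goal with SAMBA, a policy gradient algorithm of Denisov and Walton~\cite{DW} that uses $O(K)$ arithmetic operations per round. Let $r^*$ be the best mean reward and $\Delta$ its distance from the second best. Their main result~\cite[Theorem~2]{LWF} says that a constant step size $\alpha<\Delta/(r^*-\Delta)$ gives regret
\begin{equation}\label{eq:source}
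Rg(T)=O\Big(\frac{K}{\Delta}\log T+\frac{C}{\Delta}\Big).
\end{equation}
Their argument separates large corruptions from small ones and attaches a recovery interval to each large one. It removes nested intervals from the inside out, and then applies the embedded-chain and transience analysis of~\cite{DW} to the remaining rounds.

We avoid all of these steps by comparing both the algorithm and the best arm with the \emph{leader}, the arm that currently has the largest probability. Each comparison is controlled by one potential function. Each potential satisfies a one-step inequality that holds in every state and is linear in the corruption of that round. Summing over the rounds finishes the proof.

\subsection{Our Main Contribution}

First, we prove~\eqref{eq:source} with explicit constants (Theorem~\ref{thm:main}), for the same adaptive adversary and the whole range of step sizes. The proof uses no stopping times and no external results.

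Second, we clarify what the $O(\cdot)$ in~\eqref{eq:source} can mean. Our coefficient of $C$ depends on $K$, whereas~\eqref{eq:source} displays no such dependence. We do not prove the version with a constant independent of $K$, because that version is false (Proposition~\ref{prop:lower}). The best possible coefficient has order between $K$ and $K^2$. For small step sizes it has order exactly $K$ (Proposition~\ref{prop:small}). For larger ones we leave the exponent open.

\subsection{Related Work}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\caption{Regret bounds for SAMBA. Additive constants are omitted, as are factors that depend on how close $\alpha$ is to the upper end of its range. The lower bound takes $r^*$ fixed.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Analysis} & \textbf{Step size} & \textbf{Coefficient of $\log T$} & \textbf{Corruption term}\\ \hline
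Denisov--Walton~\cite{DW} & $\alpha<\Delta/(r^*-\Delta)$ & $K/(\alpha\Delta)$ & only $C=0$\\ \hline
Liu--Wang--Fang~\cite{LWF} & $\alpha<\Delta/(r^*-\Delta)$ & $2K/(\alpha\Delta)$ & stated as $O(C/\Delta)$\\ \hline
Theorem~\ref{thm:main} & $\alpha<\Delta/(r^*-\Delta)$ & $K/\alpha$ & $O(K^2C)$\\ \hline
Proposition~\ref{prop:small} & $\alpha\le\Delta/(4K)$ & $K/\alpha$ & $5KC$\\ \hline
Proposition~\ref{prop:lower} & any & -- & $\Omega(KC)$\\ \hline
\end{tabular}
\end{table}

Lykouris, Mirrokni and Paes Leme~\cite{LMP} introduced corrupted stochastic bandits. Gupta, Koren and Talwar~\cite{GKT} made the cost of corruption additive, with a term $O(KC)$. Tsallis-INF~\cite{ZS} attains regret $O(K\log T/\Delta+C)$ uniformly in $K$, which by Proposition~\ref{prop:lower} SAMBA does not.

Table~\ref{tab} lists the analyses of SAMBA. We know of no treatment of the corrupted case other than~\cite{LWF}. Two calculations that we use come from Denisov and Walton~\cite{DW} and appear with corruption in~\cite{LWF}. They are the drift of the probability $p_{a^*}$ of the best arm, and the drift of $1/p_{a^*}$ when $p_{a^*}$ is small. Our second potential joins them into a single function.

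Our first potential is a variant of the log-barrier, a standard tool in bandit analysis~\cite{FLLST,WL}. We omit the leader's term, which makes changes of leader harmless. For softmax policy gradient without corruption, Baudry et al.~\cite{BJVPR} and Jia and Ouyang~\cite{JO} also split the regret into a logarithmic part and a part that measures failure to find the best arm. Lattimore~\cite{Lat} gives another potential-function analysis in that setting.

\section{Preliminaries}

\subsection{Multi-armed Bandits}

There are $K\ge2$ arms with means $r_1,\dots,r_K\in[0,1]$ and a unique best arm $a^*$. Write $r^*=r_{a^*}$, $\Delta_a=r^*-r_a$ and $\Delta=\min_{a\ne a^*}\Delta_a$. In round $t=1,\dots,T$ the player draws an arm $a(t)$ from a distribution $p(t)$ determined by the past. The regret is
\[
Rg(T)=\E\sum_{t=1}^T\sum_a p_a(t)\Delta_a .
\]

\subsection{Corrupted Bandits}

We use the model of~\cite{LWF}. Before $a(t)$ is drawn, an adversary who knows the past and $p(t)$ chooses means $r'(t)\in[0,1]^K$ and pays $c(t)=\max_a|r'_a(t)-r_a|$. The player then observes a Bernoulli reward with mean $r'_{a(t)}(t)$. The payments must satisfy $\sum_t c(t)\le C$. Regret is still measured with the true means.

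\subsection{SAMBA Algorithm}

SAMBA has a step size $\alpha\in(0,1)$ and starts from $p_a(1)=1/K$. Round $t$ proceeds as follows.
\begin{enumerate}
\item Choose a leader $l(t)\in\arg\max_a p_a(t)$, breaking ties by any rule.
\item Draw $a(t)$ from $p(t)$. If the reward is $0$, leave the distribution unchanged.
\item If the reward is $1$ and $a(t)\ne l(t)$, move mass $\alpha p_{a(t)}(t)$ from $l(t)$ to $a(t)$.
\item If the reward is $1$ and $a(t)=l(t)$, move mass $\alpha p_a(t)^2/p_{l(t)}(t)$ from every $a\ne l(t)$ to $l(t)$.
\end{enumerate}

When discussing one round we drop the argument $t$ and write $p^+=p(t+1)$. The symbol $\E_t$ denotes expectation given the past, $l(t)$ and $r'(t)$. Arm $a$ is drawn and rewarded with probability $p_ar'_a$, and $p_a\le p_l$. Hence
\begin{align}
p_a^+&\ge(1-\alpha)p_a &&\text{for every } a,\label{eq:step}\\
\E_t[p_a^+-p_a]&=\alpha p_a^2\,(r'_a-r'_l) &&\text{for } a\ne l.\label{eq:drift}
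\end{align}
By~\eqref{eq:step}, all probabilities stay above $(1-\alpha)^T/K$, so every expectation below is finite.

\section{Regret of SAMBA under Corrupted Bandits}

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$ satisfy $\alpha<\Delta/(r^*-\Delta)$, where $\Delta/0=\infty$. Put
\[
\eta=1-\frac{\alpha(r^*-\Delta)}{\Delta}\in(0,1],
\qquad
M=\frac{256K^2}{\eta^3(1-\alpha)^2}.
\]
For every $T\ge1$ and every adversary with corruption level $C$, SAMBA satisfies
\[
Rg(T)\le\frac K\alpha\log\Big(1+\frac TK\Big)+M\Big(C+\frac1\alpha\Big).
\]
In particular, $Rg(T)=O\big(\frac K\Delta\log T+\frac C\Delta\big)$ for $T\ge2$, with a constant independent of $T$, $C$ and the adversary.
\end{theorem}

The constants in~\cite{LWF} also depend on $\alpha$ and on the margin $\eta$. The final estimate there contains $\frac{2K}{\alpha\Delta}\log T$, a term $C/\zeta$ with $\zeta\le\eta\Delta$, and an instance-dependent constant $Q_0$ that is not estimated.

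The proof rests on the identity
\begin{equation}\label{eq:split}
\sum_a p_a\Delta_a=\sum_a p_a(r_l-r_a)+\Delta_l .
\end{equation}
The first term on the right is the regret of the player against the leader. The second is the regret of the leader against the best arm. We bound them in turn.

\subsection{The regret against the leader}

\begin{lemma}\label{lem:against}
For every $\alpha\in(0,1)$,
\[
\E\sum_{t=1}^T\sum_a p_a(t)\,(r_{l(t)}-r_a)\le\frac K\alpha\log\Big(1+\frac TK\Big)+K+2C .
\]
\end{lemma}

\begin{proof}
Let $L(p)$ be the sum of the $K$ numbers $\log(1+Tp_a)$ with a largest one left out. Leaving out any other term gives a sum at least as large. So, whether or not the leader changes,
\[
L(p)=\sum_{a\ne l}\log(1+Tp_a),\qquad L(p^+)\le\sum_{a\ne l}\log(1+Tp_a^+).
\]
Concavity of the logarithm and~\eqref{eq:drift} give
\[
\E_t L(p^+)-L(p)
\le\alpha\sum_{a\ne l}\frac{Tp_a^2}{1+Tp_a}\,(r'_a-r'_l)
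\le\alpha\Big(\sum_a p_a(r_a-r_l)+2c+\frac KT\Big).
\]
For the last step, note that $Tp_a^2/(1+Tp_a)$ differs from $p_a$ by at most $1/T$, that $|r'_a-r'_l|\le1$, and that $r'_a-r'_l\le r_a-r_l+2c$. Now take expectations and sum over $t$, using $L\ge0$ and $L(p(1))\le K\log(1+T/K)$.
\end{proof}

\subsection{The regret of the leader}

By~\eqref{eq:drift}, a suboptimal leader pushes $p_{a^*}$ upward at a rate proportional to $p_{a^*}^2$. A potential linear in $p_{a^*}$ therefore works unless $p_{a^*}$ is very small. In that region we use a multiple of $1/p_{a^*}$ instead.

\begin{lemma}\label{lem:leader}
Under the hypothesis of Theorem~\ref{thm:main},
\[
\E\sum_{t=1}^T\Delta_{l(t)}\le\frac M4\Big(\frac1\alpha+3C\Big).
\]
\end{lemma}

\begin{proof}
Let $\theta=(1-\alpha)\eta/(4K)$ and define the decreasing function
\[
f(x)=\begin{cases}\theta^2/x,&0<x\le\theta,\\ 2\theta-x,&x\ge\theta.\end{cases}
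\]
Write $x=p_{a^*}$ and $y=p_{a^*}^+$. We claim that in every round
\begin{equation}\label{eq:key}
\E_t f(y)-f(x)\le-\frac{\alpha\eta\theta^2}{4}\,\Delta_l+3\alpha c .
\end{equation}
The potential starts at $f(1/K)$ and never falls below $f(1)\ge f(1/K)-1$. Since $\eta\theta^2/4=4/M$, summing~\eqref{eq:key} over $t$ proves the lemma. It remains to check the claim.

\medskip\noindent\emph{Case 1: $x\ge\eta/(4K)$.}
By~\eqref{eq:step}, both $x$ and $y$ are at least $\theta$, so $f(y)-f(x)=x-y$. By~\eqref{eq:drift},
\[
\E_t[x-y]=
\begin{cases}
\alpha\sum_{a\ne a^*}p_a^2\,(r'_a-r'_{a^*})\le2\alpha c&\text{if } l=a^*,\\[2pt]
\alpha x^2(r'_l-r'_{a^*})\le-\alpha\theta^2\Delta_l+2\alpha c&\text{if } l\ne a^*.
\end{cases}
\]
Both lines imply~\eqref{eq:key}, since $\Delta_{a^*}=0$.

\medskip\noindent\emph{Case 2: $x<\eta/(4K)$.}
As $p_l\ge1/K$, we have $l\ne a^*$ and $u:=x/p_l<\eta/4$. Here $y=(1-\alpha u)x$ with probability $p_lr'_l$, $y=(1+\alpha)x$ with probability $xr'_{a^*}$, and $y=x$ otherwise. Hence
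\begin{equation}\label{eq:recip}
\E_t\Big[\frac1y-\frac1x\Big]=\alpha\Big(\frac{r'_l}{1-\alpha u}-\frac{r'_{a^*}}{1+\alpha}\Big).
\end{equation}
Replacing $r'$ by $r$ changes the expression in parentheses by at most $\frac43c+c\le3c$. The definition of $\eta$ gives $\alpha r_l\le(1-\eta)\Delta_l$, and $(1-\eta)\frac{1+\eta/4}{1-\eta/4}\le1-\frac\eta2$. Therefore
\[
\frac{r_l}{1-\alpha u}-\frac{r^*}{1+\alpha}
=\frac1{1+\alpha}\Big(\alpha r_l\,\frac{1+u}{1-\alpha u}-\Delta_l\Big)
\le-\frac{\eta\Delta_l}{2(1+\alpha)}\le-\frac{\eta\Delta_l}4 .
\]
Finally, $z\mapsto f(1/z)$ is concave, because its derivative $\max\{\theta,1/z\}^2$ is nonincreasing. Its tangent at $z=1/x$ gives
\[
\E_t f(y)-f(x)\le\max\{\theta,x\}^2\;\E_t\Big[\frac1y-\frac1x\Big]
\le\alpha\max\{\theta,x\}^2\Big(-\frac{\eta\Delta_l}4+3c\Big).
\]
Since $\theta\le\max\{\theta,x\}\le1$, this implies~\eqref{eq:key}.
\end{proof}

\subsection{Main proof of Theorem~\ref{thm:main}}

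Sum~\eqref{eq:split} over $t$ and apply Lemmas~\ref{lem:against} and~\ref{lem:leader}:
\[
Rg(T)\le\frac K\alpha\log\Big(1+\frac TK\Big)+K+2C+\frac M{4\alpha}+\frac{3M}4\,C .
\]
The stated bound follows from $K\le3M/(4\alpha)$ and $2\le M/4$. The last sentence of the theorem follows from $\Delta\le1$ and from $1+T/K\le T$ for $T\ge2$. \qed

\begin{remark}
The choice $\alpha=\Delta/2$ is always admissible, and it makes $\eta$ and $1-\alpha$ at least $1/2$. The regret is then at most $\frac{2K}\Delta\log(1+T/K)+O\big(K^2(C+1/\Delta)\big)$ with an absolute constant. For this step size, the logarithmic terms in~\cite{DW,LWF} have order $K\log T/\Delta^2$.
\end{remark}

\section{Dependence on the Number of Arms}

This section is not needed for Theorem~\ref{thm:main}. It shows that no proof can make the coefficient of $C$ independent of $K$. Near the uniform distribution, the best arm waits about $K$ rounds to be drawn and take the lead. One corrupted round is usually enough to undo that progress.

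\begin{proposition}\label{prop:lower}
Fix $\alpha\in(0,1)$, $0<\Delta\le r^*\le1$, $K\ge12$ and any tie-breaking rule. There is a $K$-armed instance with best mean $r^*$ and minimum gap $\Delta$ such that, whenever $T$ is a multiple of $K$, an adversary with corruption level $C=12T/K$ forces
\[
Rg(T)\ge\frac38\,r^*T=\frac{r^*}{32}\,KC .
\]
\end{proposition}

\begin{proof}
Let $b=l(1)$, whose law depends only on the tie-breaking rule. Let $G$ consist of two arms least likely to equal $b$. Give these arms means $r^*$ and $r^*-\Delta$, and give all others mean $0$.

We first describe an adversary with no budget limit. In round $1$ it sets every mean to $1$. The event $F=\{b\notin G,\ a(1)\ne b\}$ has probability at least $1-3/K\ge3/4$. Both $b$ and the occurrence of $F$ can be read from $p(2)$. If $F$ fails, the adversary stops. On $F$, the vector $p(2)$ has the form
\[
v_j=\frac1K\big(\mathbf 1+\alpha e_j-\alpha e_b\big),\qquad j\ne b,
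\]
where $\mathbf 1$ is the all-ones vector and $e_j$ is the $j$th unit vector. The unique leader of $v_j$ is $j$.

In state $v_j$ the adversary does nothing if $j\notin G$. If $j\in G$, it corrupts the round by setting the means of $G\cup\{b\}$ to $0$ and all other means to $1$. Either way, neither $j$ nor $b$ can be rewarded. So the state remains $v_j$, or some arm $a\notin\{j,b\}$ is rewarded and the state becomes $v_a$. Thus, on $F$, the state keeps this form forever, and $G\cup\{b\}$ has probability at most $3/K$ in every round.

Round $t+1$ is corrupted only if $a(t)\in G\cup\{b\}$. Indeed, any other draw leaves the leader unchanged in an uncorrupted round, and becomes the leader in a corrupted round. The number $N$ of corrupted rounds among $2,\dots,T$ therefore satisfies $\E N\le3T/K=C/4$. By Markov's inequality, $\Prob(N\ge C)\le1/4$.

The actual adversary follows this strategy but stops after $C$ corrupted rounds, each of which costs at most $1$. The two runs coincide on $F\cap\{N<C\}$, an event of probability at least $1/2$. On this event, every round puts probability at least $3/4$ on arms with gap $r^*$. Hence $Rg(T)\ge\frac12\cdot\frac34\,r^*T$.
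\end{proof}

Suppose that $Rg(T)\le A\log T+BC/\Delta+Q$ on this instance, where $A$, $B$ and $Q$ may depend on anything except $T$ and $C$. Letting $T\to\infty$ gives $B\ge r^*\Delta K/32$. For a concrete example, take the admissible values $r^*=0.9$, $\Delta=0.1$ and $\alpha=0.05$ from the experiments of~\cite{LWF}, with $T=K^2$ and $C=12K$. The regret is at least $K^2/3$, while $K\log T/\Delta+C/\Delta$ has order $K\log K$.

\begin{remark}
The example shows where the dependence on $K$ is lost in~\cite[Appendix~A.2]{LWF}. If $a^*$ is not the leader after a corruption, the recovery time there is computed from an expected increase of $O(\alpha c)$ in $1/p_{a^*}$. That estimate is derived for rounds in which $a^*$ is not the leader \emph{before} the update. A corrupted round above that takes the lead away from $a^*$ increases $1/p_{a^*}$ by $\alpha K/(1+\alpha)$.
\end{remark}

For small step sizes, the factor $K$ in Proposition~\ref{prop:lower} is the right one. The proof is in Appendix~\ref{app:small}.

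\begin{proposition}\label{prop:small}
If $0<\alpha\le\Delta/(4K)$, then
$Rg(T)\le\frac K\alpha\log\big(1+\frac TK\big)+\frac{3K}\alpha+5KC$.
\end{proposition}

\section{Conclusion and Future Directions}

Two one-step inequalities show that the regret of SAMBA is logarithmic in $T$ and linear in $C$ throughout the range $\alpha<\Delta/(r^*-\Delta)$. The price of a unit of corruption necessarily grows with the number of arms. It remains open whether the factor $K^2$ multiplying $C$ can be reduced to $K$ for all admissible step sizes.

\appendix

\section{Proof of Proposition~\ref{prop:small}}\label{app:small}

For such small steps, $1/p_{a^*}$ itself can serve as the second potential. As before, let $x=p_{a^*}$ and $y=p^+_{a^*}$. For $a\ne a^*$, $u\in[0,1]$ and $s\in[0,K]$,
\begin{equation}\label{eq:bracket}
\frac{r'_a}{1-\alpha u}-\frac{r'_{a^*}}{1+\alpha s}
\le r'_a-r'_{a^*}+2\alpha+K\alpha\le-\frac{\Delta_a}2+2c .
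\end{equation}

If $l\ne a^*$, the identity~\eqref{eq:recip} holds with $u=x/p_l\le1$. By~\eqref{eq:bracket}, $\E_t[1/y-1/x]\le-\alpha\Delta_l/2+2\alpha c$.

If $l=a^*$, put $u_a=p_a/x\le1$ and $s=\sum_{a\ne a^*}u_a^2\le K$. A reward on $a\ne a^*$ gives $y=(1-\alpha u_a)x$, and a reward on $a^*$ gives $y=(1+\alpha s)x$. Hence, by~\eqref{eq:bracket},
\[
\E_t\Big[\frac1y-\frac1x\Big]
=\alpha\sum_{a\ne a^*}u_a^2\Big(\frac{r'_a}{1-\alpha u_a}-\frac{r'_{a^*}}{1+\alpha s}\Big)\le2\alpha Kc .
\]

In both cases the drift is at most $-\alpha\Delta_l/2+2\alpha Kc$. The potential starts at $K$ and stays positive, so $\E\sum_t\Delta_{l(t)}\le2K/\alpha+4KC$. Combine this with~\eqref{eq:split} and Lemma~\ref{lem:against}, and use $K\le K/\alpha$ and $2C\le KC$. \qed

\end{document}
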